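# The Price of Over-Writing in Lock-Free Optimization for Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In lock-free stochastic gradient descent (SGD), threads can over-write each other's updates. Zhao, Zhang and Li proved that Hogwild! still converges on non-convex problems if each coordinate of an update survives with probability at least $\alpha$. Their iteration bound is $\alpha^{-2}$ times the sequential one. We determine how far this factor can be improved. Let the survival probabilities lie in $[\alpha,\beta]$, and let $\kappa=\beta/\alpha$. For Hogwild!, the worst-case factor is $\Theta(\kappa/\alpha)$, even if the stepsizes are chosen with hindsight. A private momentum vector in each thread reduces it to $O(\kappa^{3/2})$ when the threads run at equal rates. No method whose updates are linear combinations of its stochastic gradients can do better. We also give a shared-memory execution in which Hogwild! with $p$ threads is $\Omega(p)$ times slower than with one thread.

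## 1 Introduction

Consider the problem
$$\min_{\mathbf w}\ f(\mathbf w)=\frac1n\sum_{i=1}^n f_i(\mathbf w),$$
where $f$ is $L$-smooth and possibly non-convex. We call $\mathbf w$ *$\epsilon$-stationary* if $\|\nabla f(\mathbf w)\|^2<\epsilon$. With initial gap $\Delta$ and gradient variance $\sigma^2\ge\epsilon$, sequential SGD finds such a point in $O(T_*)$ iterations (Ghadimi and Lan 2013), where
$$T_*=L\Delta\sigma^2/\epsilon^2 .$$
This is optimal for SGD (Drori and Shamir 2020) and for general methods with a bounded-variance oracle (Arjevani et al. 2023).

Hogwild! (Recht et al. 2011) runs SGD on several threads that share $\mathbf w$ without locks. Most analyses assume that additions to a coordinate are atomic. Bounded delays then affect only lower-order terms (Lian et al. 2015; Stich and Karimireddy 2020). The shared-memory lower bound of Alistarh, De Sa and Konstantinov (2018) also assumes atomic additions, and it concerns a fixed stepsize.

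Without atomic additions, updates can be lost. Zhao, Zhang and Li (2017) model this by a random mask that keeps each coordinate with probability at least $\alpha$. For gradients bounded by $V$, their analysis gives the leading term $O(L\Delta V^2/(\alpha^2\epsilon^2))$. One factor $1/\alpha$ is expected, since only an $\alpha$ fraction of the work may reach a coordinate. The second could be an artifact of the proof.

The same square appears in later work. Mohtashami, Jaggi and Stich (2022) obtain a factor $q^4$ for masked SGD, where $q^2$ plays the role of $1/\alpha$. Fang, Demmel and Lavaei (2026) study normalized momentum with possibly time-varying preconditioners of condition number $\kappa$. They lose $\sqrt\kappa$ in the gradient norm, hence $\kappa^2$ in the iteration count. Momentum is known to help on ill-conditioned quadratics (Pan et al. 2024). For general non-convex problems, we know of no earlier result that either matches or reduces the square.

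Let $\beta$ be an upper bound on the survival probabilities, and let $\kappa=\beta/\alpha$. For small $\epsilon$, our results are the following.

- Hogwild! needs $\Theta((\kappa/\alpha)T_*)$ iterations (Theorems 1 and 2). One finite sum is hard for all stepsize sequences and all averaging schemes at once. For $\beta=1$, this shows that the factor $\alpha^{-2}$ is necessary.
- With private momentum and threads of equal rates, $O(\kappa^{3/2}T_*)$ iterations suffice (Theorem 3). In particular, over-writing that affects all coordinates equally costs nothing in the leading term.
- Every gradient-span method needs $\Omega(\kappa^{3/2}T_*)$ iterations (Theorem 4), so the exponent $3/2$ is optimal.
- Under an explicit interleaving of loads and stores, $p$ threads make Hogwild! $\Omega(p)$ times slower than sequential SGD, and every gradient-span method $\Omega(\sqrt p)$ times slower (Section 6).

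## 2 Preliminary

We take $\mathbf w_0=\mathbf 0$ and write $\|\mathbf a\|_{\mathbf B}^2=\mathbf a^\top\mathbf B\mathbf a$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. A stochastic gradient is $\mathbf g(\mathbf w,i)$, with $i$ uniform on a finite set. For a finite sum, $\mathbf g(\mathbf w,i)=\nabla f_i(\mathbf w)$.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$. For every $\mathbf w$, $\mathbb E_i\,\mathbf g(\mathbf w,i)=\nabla f(\mathbf w)$ and $\mathbb E_i\|\mathbf g(\mathbf w,i)-\nabla f(\mathbf w)\|^2\le\sigma^2$.

We use the write sequence of Zhao, Zhang and Li (2017), and $T$ counts the iterations of all threads together. Iteration $t$ reads $\hat{\mathbf w}_t$, computes $\mathbf g_t=\mathbf g(\hat{\mathbf w}_t,i_t)$, and writes an update $\mathbf u_t$:
$$\mathbf w_{t+1}=\mathbf w_t-\mathbf B_t\mathbf u_t,\qquad \hat{\mathbf w}_t=\mathbf w_{a(t)}-\sum_{j=a(t)}^{t-1}\mathbf P_{t,j}\mathbf u_j .$$
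The matrices $\mathbf B_t$ and $\mathbf P_{t,j}$ are diagonal with entries in $\{0,1\}$. A zero in the *mask* $\mathbf B_t$ marks a lost write.

**Assumption 2.** $0\le t-a(t)\le\tau$.

**Assumption 3.** Let $\mathcal H_t$ be the history up to and including the read $\hat{\mathbf w}_t$. Given $\mathcal H_t$, the index $i_t$ is uniform and independent of $\mathbf B_t$, and $\mathbb E[\mathbf B_t\mid\mathcal H_t]=\mathbf B$. Here $\mathbf B$ is a fixed matrix with $\alpha\mathbf I\preceq\mathbf B\preceq\beta\mathbf I$, and $0<\alpha\le\beta\le1$.

For a random sequence $\mathbf a=(\mathbf a_t)$, define
$$\|\mathbf a\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf a_t\|^2\Big)^{1/2}.$$
This satisfies the triangle inequality, and it does not increase when the sequence is delayed and padded with zeros.

**Lemma 1.** *Under Assumption 2, $\|\hat{\mathbf w}-\mathbf w\|_T\le\tau\|\mathbf u\|_T$.*

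*Proof.* We have $\hat{\mathbf w}_t-\mathbf w_t=\sum_{j=a(t)}^{t-1}(\mathbf B_j-\mathbf P_{t,j})\mathbf u_j$, and each matrix in the sum has norm at most 1. ∎

For the lower bounds, let $\alpha,\beta$ be rational, and fix a positive integer $m$ such that $\alpha m$ and $\beta m$ are integers. Our instances divide the coordinates into groups of size $m$, each labelled *slow* or *fast*. An execution is **regular** if:

- every mask keeps exactly $\alpha m$ coordinates of each slow group and $\beta m$ of each fast group;
- every read is an iterate, that is, $\hat{\mathbf w}_t=\mathbf w_{a(t)}$ with $a(t)\le t$.

The indices $i_t$ are independent and uniform. Our lower bounds hold for all regular executions simultaneously. In particular, they hold when $a(t)=t$ and the masks are drawn independently and uniformly from those allowed. That execution satisfies Assumptions 2 and 3 for every $\tau$.

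## 3 Hogwild! with Over-Writing

Hogwild! uses $\mathbf u_t=\eta_t\mathbf g_t$. We first adapt the analysis of Zhao, Zhang and Li to bounded variance, keeping track of $\beta$.

**Theorem 1.** *Under Assumptions 1–3, let $\eta_t=\eta>0$ and suppose that $\nu=L\eta+(L\eta\tau)^2\le1/\kappa$. Then*
$$\|\nabla f(\mathbf w)\|_T^2\le\frac{2\Delta}{\alpha\eta T}+\kappa\nu\sigma^2 .$$

*Proof.* Since $\mathbf B_t^2=\mathbf B_t$, smoothness and Assumption 3 give
$$\mathbb E[f(\mathbf w_{t+1})\mid\mathcal H_t]\le f(\mathbf w_t)-\eta\nabla f(\mathbf w_t)^\top\mathbf B\nabla f(\hat{\mathbf w}_t)+\frac{L\eta^2}2\big(\|\nabla f(\hat{\mathbf w}_t)\|_{\mathbf B}^2+\beta\sigma^2\big).$$
Put $\Gamma=\|\mathbf B^{1/2}\nabla f(\hat{\mathbf w})\|_T$, so that $\|\mathbf u\|_T^2\le\eta^2(\Gamma^2/\alpha+\sigma^2)$. Use the identity $2\mathbf a^\top\mathbf B\mathbf b=\|\mathbf a\|_{\mathbf B}^2+\|\mathbf b\|_{\mathbf B}^2-\|\mathbf a-\mathbf b\|_{\mathbf B}^2$, sum over $t$, and apply Lemma 1:
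$$\alpha\|\nabla f(\mathbf w)\|_T^2\le\frac{2\Delta}{\eta T}-\Gamma^2+\beta(L\eta\tau)^2\Big(\frac{\Gamma^2}\alpha+\sigma^2\Big)+L\eta(\Gamma^2+\beta\sigma^2).$$
The coefficient of $\Gamma^2$ is at most $\kappa\nu-1\le0$. ∎

For $\epsilon\le\sigma^2$, choose $\eta$ so that $\nu=\epsilon/(2\kappa\sigma^2)$. The number of iterations needed is then
$$O\Big(\frac\kappa\alpha T_*+\frac{\tau\sqrt\kappa\,L\Delta\sigma}{\alpha\epsilon^{3/2}}\Big).$$

The lower bound starts from an idea of Drori and Shamir (2020): noise can lift a fresh coordinate onto a plateau of the objective. Here this happens in the fast groups, and it offsets the descent in a slow group. We use two staircases whose plateaus cover the real line, so that one function works for all stepsizes. Lemmas 2–5 are proved in the appendix.

**Lemma 2.** *There are an absolute constant $C_1$ and sets $E_0,E_1$, with $E_0\cup E_1=\mathbb R$ and $0\in E_0\cap E_1$, that have the following property. Give each coordinate $k$ of $\mathbf x\in\mathbb R^d$ any type $j(k)\in\{0,1\}$. Then some $F:\mathbb R^d\times\mathbb R\to[0,\infty)$ satisfies:*

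*(a) $F(\mathbf 0,0)=2$, $\|\nabla F\|\le C_1$, and $\nabla F$ is $C_1$-Lipschitz;*

*(b) $\partial_{x_k}F(\mathbf x,y)=0$ whenever $x_k\in E_{j(k)}$;*

*(c) $\partial_yF(\mathbf x,y)=-1$ whenever $16|y|\le\|\mathbf x\|$.*

**Theorem 2.** *Let $\epsilon\le cL\Delta$ and $T=\lfloor c(\kappa/\alpha)T_*\rfloor$. There is a finite sum satisfying Assumption 1, with every $f_i$ being $L$-smooth and $\|\nabla f_i\|\le\sigma+C\sqrt{L\Delta}$, for which the following holds with probability at least $0.9$ over the indices. For all real stepsizes $\eta_0,\dots,\eta_{T-1}$ and every regular execution of Hogwild!, the linear span of $\mathbf w_0,\dots,\mathbf w_T$ contains no $\epsilon$-stationary point.*

*Proof.* **The instance.** Take one slow group, and let $y$ be the sum of its coordinates divided by $\sqrt m$. Take $N=5(T+1)^2$ pairs of fast groups, and let $\mathbf x$ collect their coordinates. In each pair, one group has type 0 and the other has type 1. With $\ell^2=C_1\Delta/(2L)$, define
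$$f(\mathbf w)=\frac\Delta2F\Big(\frac{\mathbf x}\ell,\frac{2\sqrt\epsilon\,y}\Delta\Big).$$
If $\epsilon\le L\Delta/(2C_1)$, then $2\sqrt\epsilon/\Delta\le1/\ell$. Hence $f$ is $L$-smooth and $\|\nabla f\|=O(\sqrt{L\Delta})$. Also $f\ge0$ and $f(\mathbf 0)=\Delta$. By Lemma 2(c), $\partial f/\partial y=-\sqrt\epsilon$ on the cone
$$\mathcal K=\{\mathbf w:\ 32\ell\sqrt\epsilon\,|y|\le\Delta\|\mathbf x\|\}.$$
So $\mathcal K$ contains no $\epsilon$-stationary point.

Let $\mathbf a_k$ equal $1/\sqrt{2m}$ on pair $k$ and zero elsewhere. The $2N$ components are $f_{k,\pm}(\mathbf w)=f(\mathbf w)\pm\sigma\mathbf a_k^\top\mathbf w$, and their gradient variance is $\sigma^2$. With probability at least $1-T^2/(2N)\ge0.9$, the first $T$ samples use distinct pairs. Fix such an outcome.

**Each step changes one group permanently.** By Lemma 2(b), the pair sampled at iteration $s$ is zero until that iteration. Its surviving coordinates then all receive the same value $z=\mp\eta_s\sigma/\sqrt{2m}$. Choose $j$ with $z/\ell\in E_j$. In the type-$j$ group of this pair, both $0$ and $z$ give zero partial derivative. That group therefore never changes again, whichever earlier iterate is read.

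Thus $\mathbf w_{s+1}-\mathbf w_s$ is the only increment that can be nonzero on this group. Its squared norm there is $\beta\eta_s^2\sigma^2/2$. For $t\le T$, every point $\mathbf w=\sum_{s<t}c_s(\mathbf w_{s+1}-\mathbf w_s)$ consequently satisfies
$$\|\mathbf x\|^2\ge\frac{\beta\sigma^2}2\sum_{s<t}c_s^2\eta_s^2 .$$

**The span stays in the cone.** We use induction on $t\le T$, starting from $\mathbf w_0\in\mathcal K$. Suppose that $\mathbf w_0,\dots,\mathbf w_{t-1}\in\mathcal K$. Then each iteration $s<t$ changes $y$ by exactly $\alpha\sqrt\epsilon\,\eta_s$. For the point $\mathbf w$ above, the Cauchy–Schwarz inequality gives
$$|y|=\alpha\sqrt\epsilon\,\Big|\sum_{s<t}c_s\eta_s\Big|\le\frac{\alpha\sqrt{2T\epsilon}}{\sigma\sqrt\beta}\|\mathbf x\| .$$
So $\mathbf w\in\mathcal K$ provided that $T\le\beta T_*/(1024C_1\alpha^2)$. These points form the span of $\mathbf w_0,\dots,\mathbf w_t$, which completes the induction. ∎

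Take $\beta=1$ and $\sigma=V/2$. When $L\Delta\le cV^2$, this instance with independent uniform masks meets all five assumptions of Zhao, Zhang and Li. Their rate $O(V\sqrt{L\Delta}/(\alpha\sqrt T))$ is therefore tight in that range.

Theorem 2 also covers norm clipping, normalization and line search, which only choose $\eta_t$. It covers mini-batches too, since a mini-batch is a run of iterations with a common read and mask.

## 4 Momentum with Over-Writing

Algorithm 1 gives each thread its own heavy-ball momentum (Polyak 1964). It adds no shared variable and no synchronization.

> **Algorithm 1: Hogwild! with private momentum**
>
> Each of the $p$ threads sets a private vector $\mathbf b=\mathbf 0$ and repeats:
> 1. Read $\hat{\mathbf w}$ from the shared memory and sample $i$.
> 2. Set $\mathbf b\leftarrow\lambda\mathbf b+(1-\lambda)\mathbf g(\hat{\mathbf w},i)$.
> 3. Write $\mathbf w\leftarrow\mathbf w-\eta\mathbf b$ without locks.

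**Assumption 4.** $\tau\ge1$, and the assignment of iterations to threads is fixed in advance. Among any $k$ consecutive iterations, each thread performs between $(k-\tau)/p$ and $(k+\tau)/p$.

Threads that take turns satisfy this with $\tau=p$.

Write $\lambda=(1-\theta)^p$. In the spirit of perturbed iterate analysis (Mania et al. 2017), we compare the threads with a single virtual momentum sequence. Let $\mathbf m_0=\mathbf 0$ and
$$\mathbf m_{t+1}=(1-\theta)\mathbf m_t+\theta\mathbf g_t,\qquad \mathbf d_t=\sum_{s<t}(\eta\mathbf m_s-\mathbf u_s),\qquad \mathbf z_t=\mathbf w_t-\mathbf B\mathbf d_t .$$
Then
$$\mathbf z_{t+1}=\mathbf z_t-\eta\mathbf B\mathbf m_t-\boldsymbol\zeta_t,\qquad\boldsymbol\zeta_t=(\mathbf B_t-\mathbf B)\mathbf u_t.\tag{1}$$
Both $\boldsymbol\zeta_t$ and $\boldsymbol\xi_t=\mathbf g_t-\nabla f(\hat{\mathbf w}_t)$ have mean zero given $\mathcal H_t$, and $\|\boldsymbol\zeta_t\|\le\|\mathbf u_t\|$. Define
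$$\Lambda=\|\nabla f(\hat{\mathbf w})\|_T+\sqrt\theta\,\sigma .$$
This is finite, because the first $T$ iterations have finitely many outcomes.

**Lemma 3.** *Under Assumptions 1–4, if $\theta\tau\le1/4$, then*
$$\|\mathbf m\|_T\le\Lambda,\qquad\|\mathbf u\|_T\le9\eta\tau\Lambda,\qquad\|\mathbf z-\hat{\mathbf w}\|_T\le13\eta\tau^2\Lambda .$$

**Theorem 3.** *Under Assumptions 1–4, let $0<\theta\le c\alpha^2/\tau^2$ and $\eta=\theta/(L\sqrt{\alpha\beta})$. Then Algorithm 1 satisfies*
$$\|\nabla f(\mathbf w)\|_T^2\le CZ,\qquad\text{where } Z=\frac{\sqrt\kappa\,L\Delta}{\theta T}+\kappa\theta\sigma^2 .$$

The proof combines the classical heavy-ball energy with a tracking bound of the kind used by Cutkosky and Mehta (2020). The gain comes from their order. We first bound the momentum in the $\mathbf B$-norm without using the tracking error, and only then compare it with the gradient.

*Proof.* Put $\rho=\theta\tau^2/\alpha^2\le c$, $\mathbf e_t=\nabla f(\hat{\mathbf w}_t)-\nabla f(\mathbf z_t)$ and $\mu=\|\mathbf B^{1/2}\mathbf m\|_T$. Lemma 3 and the choice of $\eta$ give
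$$\sqrt\kappa\,\|\mathbf e\|_T\le13\rho\Lambda,\qquad\frac{L\|\mathbf u\|_T}{\sqrt\theta}\le9\sqrt\rho\,\Lambda,\qquad\kappa\theta\le\rho,\qquad\frac{L\eta\tau^2}\alpha\le\rho.\tag{2}$$

**Energy.** By (1) and smoothness,
$$\mathbb Ef(\mathbf z_{t+1})\le\mathbb E\Big[f(\mathbf z_t)-\eta\,\mathbf m_t^\top\mathbf B\nabla f(\mathbf z_t)+\frac L2\big(\eta^2\|\mathbf m_t\|^2+\|\mathbf u_t\|^2\big)\Big].$$
The momentum recursion gives
$$\mathbb E\|\mathbf m_{t+1}\|_{\mathbf B}^2\le\mathbb E\Big[(1-\theta)^2\|\mathbf m_t\|_{\mathbf B}^2+2\theta(1-\theta)\mathbf m_t^\top\mathbf B\nabla f(\hat{\mathbf w}_t)+\theta^2\beta\big(\|\nabla f(\hat{\mathbf w}_t)\|^2+\sigma^2\big)\Big].$$
Let $R_t=f(\mathbf z_t)+\frac{\eta}{2\theta(1-\theta)}\|\mathbf m_t\|_{\mathbf B}^2$. In the resulting bound on $\mathbb E[R_{t+1}-R_t]$, the coefficient of $\|\mathbf m_t\|_{\mathbf B}^2$ is at most $-\eta$. The two cross terms add up to
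$$\eta\,\mathbf m_t^\top\mathbf B\mathbf e_t\le\frac\eta2\|\mathbf m_t\|_{\mathbf B}^2+\frac{\eta\beta}2\|\mathbf e_t\|^2 .$$
Sum over $t$, and use $R_0-R_T\le\Delta$, $\theta\le1/2$ and Lemma 3:
$$\mu^2\le\frac{2\Delta}{\eta T}+\beta\|\mathbf e\|_T^2+2\theta\beta(\Lambda^2+\sigma^2)+82L\eta\tau^2\Lambda^2 .$$
Dividing by $\alpha$ and applying (2) gives
$$\mu^2/\alpha\le2Z+O(\rho)\Lambda^2.\tag{3}$$

**Tracking.** For $s<0$, set $\mathbf z_s=\mathbf z_0$ and $\mathbf e_s=\boldsymbol\xi_s=\mathbf 0$. Unrolling the momentum gives
$$\nabla f(\mathbf z_t)-\mathbf m_t=\sum_{k\ge1}\theta(1-\theta)^{k-1}\big[\nabla f(\mathbf z_t)-\nabla f(\mathbf z_{t-k})-\mathbf e_{t-k}-\boldsymbol\xi_{t-k}\big]+(1-\theta)^t\nabla f(\mathbf z_0).$$
By (1) and the orthogonality of martingale differences,
$$\|(\mathbf z_t-\mathbf z_{t-k})_t\|_T\le k\eta\sqrt\beta\,\mu+\sqrt k\,\|\mathbf u\|_T .$$
Under the geometric weights, $k$ has mean $1/\theta$ and $\sqrt k$ has mean at most $1/\sqrt\theta$. The squared weights sum to at most $\theta$. Moreover, $L\eta\sqrt\beta/\theta=1/\sqrt\alpha$ and $\|\nabla f(\mathbf z_0)\|^2\le2L\Delta$. Therefore
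$$\|\nabla f(\mathbf z)-\mathbf m\|_T\le\frac\mu{\sqrt\alpha}+\frac{L\|\mathbf u\|_T}{\sqrt\theta}+\|\mathbf e\|_T+\sqrt\theta\,\sigma+\sqrt{\frac{2L\Delta}{\theta T}}.\tag{4}$$

**Combining the bounds.** Since $\|\mathbf m\|_T\le\mu/\sqrt\alpha$, inequalities (2)–(4) yield
$$\Lambda\le\|\mathbf e\|_T+\|\nabla f(\mathbf z)-\mathbf m\|_T+\|\mathbf m\|_T+\sqrt\theta\,\sigma\le O(\sqrt Z)+O(\sqrt\rho)\Lambda .$$
For small enough $c$, this gives $\Lambda=O(\sqrt Z)$. Finally, Lemmas 1 and 3 give $\|\nabla f(\mathbf w)\|_T\le\Lambda+L\tau\|\mathbf u\|_T\le(1+9\rho)\Lambda$. ∎

### Computation Complexity

Take $\theta=c\min\{\epsilon/(\kappa\sigma^2),\ \alpha^2/\tau^2\}$ with $c$ small. Then $\|\nabla f(\mathbf w)\|_T^2\le\epsilon$ after
$$O\Big(\kappa^{3/2}T_*+\frac{\sqrt\kappa\,\tau^2L\Delta}{\alpha^2\epsilon}\Big)$$
iterations. For small $\epsilon$, this is below the lower bound of Theorem 2 by a factor of order $1/\sqrt{\alpha\beta}$. The tuning uses $\alpha$ and $\beta$, but does not need to know which coordinates are slow.

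## 5 Gradient-Span Methods with Over-Writing

A *gradient-span method* is any rule with $\mathbf u_t\in\operatorname{span}(\mathbf g_0,\dots,\mathbf g_t)$. Its coefficients may depend on anything, including $f$ and future samples. Hogwild! and Algorithm 1 are examples.

The hard function is a chain whose variables must be activated in order, as in Carmon et al. (2020). Let $r=\sqrt\kappa$ and $M=2\lceil\kappa\rceil$, and let $K\ge r$ be an integer. A *link* is a pair $e=(b,k)$ with $1\le b\le K$ and $1\le k\le M$. It carries a fast variable $v_e$ and a slow variable $y_e$. There are also fast variables $s_1,\dots,s_K$. We use the order
$$(1,1),\dots,(1,M),\ s_1,\ (2,1),\dots,(2,M),\ s_2,\ \dots,\ (K,M),\ s_K .$$
Let $\mathcal D$ be the subspace $\{\mathbf v=r\mathbf y\}$. The next lemma gives a function whose masked gradients never lead out of $\mathcal D$.

**Lemma 4.** *There are absolute constants $c_1,C_2>0$ and a function $F(\mathbf s,\mathbf v,\mathbf y)$ such that:*

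*(a) $F(\mathbf 0)-\inf F=O(KM)$, $\nabla F$ is $O(r)$-Lipschitz, and $|\partial_{v_e}F|+|\partial_{y_e}F|=O(r)$ for every $e$.*

*(b) On $\mathcal D$, $\nabla_{\mathbf y}F=r\nabla_{\mathbf v}F$ and $|\partial_{v_e}F|\le C_2$ for every $e$.*

*(c) On $\mathcal D\cap\{s_K=0\}$, $\|\nabla F\|\ge c_1r$.*

*(d) Let $e=(b,k)$ with $k\le M/2$. If $|v_e|\le1/2$ and all variables after $e$ are zero, then the partial derivatives in those later variables are zero.*

Arjevani et al. (2023) slow down progress along a chain by randomly hiding the next partial derivative. Here that would also require hiding the derivative in $y_e$, which multiplies the variance by about $\kappa$. We leave both derivatives exact and put the noise in auxiliary fast variables. Through the following function, these variables cancel the movement of $v_e$ for $N$ samples.

**Lemma 5.** *Let $N,D$ be positive integers and $\delta=N^{-1/2}$. There is $\omega:\mathbb R^D\to\mathbb R$ such that $\omega(\mathbf 0)=0$, $\|\nabla\omega\|\le2$, and $\nabla\omega$ is 2-Lipschitz. If $\mathbf x$ has at most $N$ nonzero entries, then*
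$$|\omega(\mathbf x)-\delta\mathbf 1^\top\mathbf x|\le\tfrac12,\qquad\operatorname{supp}\nabla\omega(\mathbf x)\subseteq\operatorname{supp}\mathbf x,\qquad0\le\mathbf 1^\top\nabla\omega(\mathbf x)\le1/\delta .$$

**Theorem 4.** *Let $\epsilon\le c\min\{\sigma^2,L\Delta/\kappa\}$ and $T=\lfloor c\kappa^{3/2}T_*\rfloor$. There is a pair $(f,\mathbf g)$ satisfying Assumption 1 for which the following holds with probability at least $0.9$ over the indices. In every regular execution of every gradient-span method, the linear span of $\mathbf w_0,\dots,\mathbf w_T$ contains no $\epsilon$-stationary point.*

*Proof.* We build an unscaled instance and choose $K$ and $N$ at the end. Put $J=KM/2$ and $D=10JN$.

**The objective.** Add a block of fast variables $\mathbf x_e\in\mathbb R^D$ to each link. We keep the name $\mathcal D$ for $\{\mathbf v=r\mathbf y\}$ in the enlarged space. With $\boldsymbol\omega=(\omega(\mathbf x_e))_e$, define
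$$f(\mathbf s,\mathbf v,\mathbf y,\mathbf x)=F(\mathbf s,\ \mathbf v-\boldsymbol\omega,\ \mathbf y-\boldsymbol\omega/r).$$
The inner map is $O(1)$-Lipschitz and preserves the relation $\mathbf v=r\mathbf y$. Moreover,
$$\nabla_{\mathbf x_e}f=-(\partial_{v_e}f+\partial_{y_e}f/r)\,\nabla\omega(\mathbf x_e).\tag{5}$$
By Lemma 4(a), each scalar factor in (5) is $O(r)$, and the vector of these factors is $O(r)$-Lipschitz. Together with Lemma 5, this shows that $f$ is $O(r)$-smooth. Its initial gap is $O(KM)$.

**The stochastic gradient.** Let $i$ be uniform on $\{0,\dots,D\}$. If $\nabla_{\mathbf v}f(\mathbf w)=\mathbf 0$, set $\mathbf g(\mathbf w,i)=\nabla f(\mathbf w)$. Otherwise, let $e$ be the last link with $\partial_{v_e}f(\mathbf w)\ne0$. Let $\gamma$ be the number
$$\partial_{v_e}f/\delta-\mathbf 1^\top\nabla_{\mathbf x_e}f\tag{6}$$
clipped to $[-3C_2/\delta,\,3C_2/\delta]$. We obtain $\mathbf g(\mathbf w,i)$ from $\nabla f(\mathbf w)$ by changing only the block $\mathbf x_e$:

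- if $i\ge1$, add $\gamma$ to its $i$th entry;
- if $i=0$, subtract $\gamma$ from all its entries.

This estimate is unbiased, and its variance is at most $2\gamma^2=O(N)$. With probability at least $0.9$, none of $i_0,\dots,i_{JN-1}$ is 0. Fix such an outcome.

**The memory layout.** Give each scalar variable its own group, slow for the $y_e$ and fast otherwise. Let $\mathbf E$ be the isometry that maps a variable $z$ to $(z/\sqrt m)\mathbf 1$ on its group. The instance in memory is $f(\mathbf E^\top\mathbf w)$, with stochastic gradient $\mathbf E\mathbf g(\mathbf E^\top\mathbf w,i)$. This preserves smoothness, gap, variance and gradient norms.

Every mask of a regular execution satisfies $\mathbf E^\top\mathbf B_t\mathbf E=\bar{\mathbf B}$, where $\bar{\mathbf B}$ multiplies $\mathbf y$ by $\alpha$ and all other variables by $\beta$. We may therefore work in the original variables, where
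$$\mathbf w_{t+1}\in\operatorname{span}(\bar{\mathbf B}\mathbf g_0,\dots,\bar{\mathbf B}\mathbf g_t).\tag{7}$$

**Progress along the chain.** List the links $(b,k)$ with $k\le M/2$ in order as $e_1,\dots,e_J$. Let $I_j=\{i_t:(j-1)N\le t<jN\}$. Let $\mathcal S_j$ be the subspace of vectors that vanish after $e_j$ and satisfy
$$\operatorname{supp}\mathbf x_{e_j}\subseteq I_j,\qquad v_{e_j}=\delta\mathbf 1^\top\mathbf x_{e_j}.$$
These subspaces increase with $j$, and $\bar{\mathbf B}$ preserves each of them. We claim that
$$\mathbf w\in\mathcal S_j\cap\mathcal D,\ \ i\in I_j\quad\Longrightarrow\quad\bar{\mathbf B}\mathbf g(\mathbf w,i)\in\mathcal S_j\cap\mathcal D.\tag{8}$$

Membership in $\mathcal D$ follows from Lemma 4(b) and $\alpha r^2=\beta$. It remains to show that $\mathbf g=\mathbf g(\mathbf w,i)$ lies in $\mathcal S_j$. Write $e=e_j$. Lemma 5 gives $|v_e-\omega(\mathbf x_e)|\le1/2$. By Lemma 4(d) and (5), $\nabla f(\mathbf w)$ vanishes after $e$, and hence so does $\mathbf g$. Also,
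$$\nabla_{\mathbf x_e}f=-2\,\partial_{v_e}f\,\nabla\omega(\mathbf x_e)$$
is supported on $I_j$. There are two cases.

- If $\partial_{v_e}f=0$, then $\mathbf g$ vanishes on link $e$, so $\mathbf g\in\mathcal S_j$.
- Otherwise the noise is placed on link $e$, at the entry $i\in I_j$. The number (6) equals $\partial_{v_e}f\cdot(1/\delta+2\,\mathbf 1^\top\nabla\omega(\mathbf x_e))$, so it is not clipped. The entries of the $\mathbf x_e$-block of $\mathbf g$ therefore sum to $\partial_{v_e}f/\delta$, and again $\mathbf g\in\mathcal S_j$.

This proves (8). Induction with (7) now gives $\mathbf w_t\in\mathcal S_j\cap\mathcal D$ for all $t\le jN$. The span of $\mathbf w_0,\dots,\mathbf w_{JN}$ thus lies in $\mathcal S_J\cap\mathcal D$. There $s_K=0$, so $\|\nabla f\|\ge c_1r$ by Lemma 4(c).

**Scaling.** Let $C_3r$ bound the smoothness constant of $f$. Put $A=\sqrt\epsilon/(c_1r)$ and $\ell=C_3rA/L$. Replace $f$ by $A\ell f(\cdot/\ell)$ and $\mathbf g$ by $A\mathbf g(\cdot/\ell,i)$. The subspace argument is unchanged. The new function is $L$-smooth, and its squared gradient norm is at least $\epsilon$ on the span.

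The new gap is $O(Kr\epsilon/L)$ and the new variance is $O(N\epsilon/\kappa)$. So Assumption 1 holds with
$$K=\lfloor c'L\Delta/(r\epsilon)\rfloor,\qquad N=\lfloor c'\kappa\sigma^2/\epsilon\rfloor$$
for a small absolute constant $c'$. The condition on $\epsilon$ ensures that $K\ge r$ and $N\ge1$. Finally, $JN\ge\kappa KN=\Omega(\kappa^{3/2}T_*)$. ∎

**Remark.** Take one thread, no delay and $\beta=1$, and replace the masks by a fixed diagonal matrix with entries in $[1/\kappa,1]$. The four proofs still apply, with groups of size one. Hence, for a worst-case fixed preconditioner and small $\epsilon$, SGD needs $\Theta(\kappa^2T_*)$ iterations, while momentum attains the gradient-span optimum $\Theta(\kappa^{3/2}T_*)$.

## 6 Example

Regular executions can arise from ordinary loads and stores. Let $p$ threads each perform one iteration per round, and take $m=p$. All threads read the same vector at the start of a round. Each then updates every coordinate by a load followed by a store, interleaved as follows.

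- On a fast coordinate, the $p$ load–store pairs occur one after another, so every update survives.
- On the $j$th coordinate of a slow group, all loads precede all stores, and thread $j$ stores last. Only its update survives.

This execution is regular, with $\alpha=1/p$, $\beta=1$ and delay less than $p$. Its masks are deterministic, which the lower bounds allow. The schedule does not depend on the samples, and no thread falls a round behind. For small $\epsilon$, we obtain the following worst-case numbers of rounds.

| Method | Rounds | Source |
|---|---|---|
| One thread | $O(T_*)$ | Theorem 1 |
| $p$ threads with atomic additions | $O(T_*/p)$ | Theorem 1 |
| Hogwild! in this execution, any stepsizes | $\Omega(p\,T_*)$ | Theorem 2 |
| Any gradient-span method in this execution | $\Omega(\sqrt p\,T_*)$ | Theorem 4 |

## 7 Conclusion

The factor $\alpha^{-2}$ in the non-convex analysis of Hogwild! is necessary for that algorithm. Private momentum improves it to $\alpha^{-3/2}$, or more precisely $\kappa^{3/2}$, and this is optimal among gradient-span methods.

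These results concern the leading term, and we do not claim that the delay terms are tight. Both hard instances have large dimension and many samples. Theorem 4 uses a general bounded-variance oracle, so it says nothing about variance reduction with smooth components. It also does not cover coordinate-wise rescaling, or methods that detect lost writes and repeat them.

## Appendix

### Proof of Lemma 2

Let $E_j$ consist of $0$ and all $z$ with $|z|\in[2^k,2^{k+1}]$ for some integer $k\equiv j\pmod 2$. Define
$$h_j(z)=\int_0^{|z|}\operatorname{dist}(t,E_j)\,dt .$$
Then $h_j'$ is 1-Lipschitz and vanishes on $E_j$. For $z\ne0$, take the largest $k\not\equiv j\pmod 2$ with $2^{k+1}\le|z|$. Then $|z|<2^{k+3}$, and the interval $[2^k,2^{k+1}]$ contributes $4^k/4$ to the integral. Hence $h_j(z)\ge z^2/256$.

Put $H(\mathbf x)=\sum_kh_{j(k)}(x_k)$ and $S=\sqrt{1+H}$, so that $S\ge\max\{1,\|\mathbf x\|/16\}$. Since $H$ is nonnegative and 1-smooth, $\|\nabla H\|^2\le2H$. Thus $\|\nabla S\|^2\le1/2$. Almost everywhere,
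$$\nabla^2S=\frac{\nabla^2H}{2S}-\frac{\nabla S\,\nabla S^\top}{S},$$
which has norm at most 1.

Fix a smooth, compactly supported $\varphi\ge0$ with $\varphi(z)=2-z$ on $[-1,1]$. Let $F=S\varphi(z)$, where $z=y/S$. Then
$$\nabla F=\big((\varphi(z)-z\varphi'(z))\nabla S,\ \varphi'(z)\big).$$
This gives (b), (c) and a bounded gradient, and $F(\mathbf 0,0)=2$. The vector $\nabla z=(-z\nabla S,1)/S$ is bounded whenever $z\in\operatorname{supp}\varphi$. So $\nabla F$ is locally Lipschitz, with derivative bounded almost everywhere by an absolute constant. This proves (a). ∎

### Proof of Lemma 3

Suppose that deterministic coefficients satisfy $|c_{t,s}|\le\theta(1-\theta)^{t-s}$. Then
$$\Big\|\Big(\sum_{s\le t}c_{t,s}\mathbf g_s\Big)_t\Big\|_T\le\Lambda.\tag{9}$$
Indeed, the terms $\nabla f(\hat{\mathbf w}_s)$ contribute at most $\|\nabla f(\hat{\mathbf w})\|_T$, by the triangle inequality over the lags $t-s$. The terms $\boldsymbol\xi_s$ are orthogonal and $\sum_sc_{t,s}^2\le\theta$, so they contribute at most $\sqrt\theta\,\sigma$. Applying (9) to $(\mathbf m_{t+1})_t$ and delaying by one step gives $\|\mathbf m\|_T\le\Lambda$.

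Suppose that the thread of iteration $s$ performs $k$ of the iterations $s,\dots,t$. The coefficient of $\mathbf g_s$ is $\eta(1-\lambda^k)$ in $\sum_{j\le t}\mathbf u_j$, and $\eta(1-(1-\theta)^{t-s})$ in $\sum_{j\le t}\eta\mathbf m_j$. Its coefficient in $\mathbf d_{t+1}$ is therefore
$$\eta\big[(1-\theta)^{pk}-(1-\theta)^{t-s}\big].$$
By Assumption 4, this is deterministic and $|pk-(t-s)|\le2\tau$. Since $\theta\tau\le1/4$, its absolute value is at most $4\eta\tau\theta(1-\theta)^{t-s}$.

By (9), both $(\mathbf d_{t+1})_t$ and $(\mathbf d_t)_t$ have norm at most $4\eta\tau\Lambda$. The identity $\mathbf u_t=\eta\mathbf m_t+\mathbf d_t-\mathbf d_{t+1}$ gives $\|\mathbf u\|_T\le9\eta\tau\Lambda$. Lemma 1 then gives $\|\mathbf z-\hat{\mathbf w}\|_T\le\|\mathbf d\|_T+\tau\|\mathbf u\|_T\le13\eta\tau^2\Lambda$. ∎

### Proof of Lemma 4

Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let
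$$\phi(z)=2+\arctan z,\qquad\chi(z)=\int_0^z\min\{|t|,1,(3-t)_+\}\,dt .$$
Then $\chi\le2$ and $\chi'\ge0$. Also $\chi'(0)=0$, and $\chi'=1$ on $(-\infty,-1]\cup[1,2]$.

For one block $\mathbf v,\mathbf y\in\mathbb R^M$, put $v_0=2$ and $\pi(\mathbf v)=\frac1M\sum_{k=1}^M\psi(|v_k|)$. Define
$$G(q,\mathbf v)=\sum_{k=1}^M\big[\psi(-v_{k-1})\phi(-v_k)-\psi(v_{k-1})\phi(v_k)\big]-c_0M\,\psi(2\pi(\mathbf v))\,\phi(q),$$
$$Q(q,\mathbf v,\mathbf y)=G(q,\mathbf v)+\frac r2\sum_{k=1}^M\partial_{v_k}G(q,\mathbf v)\,\sin(y_k-v_k/r).$$
Choose the absolute constant $c_0>0$ so that each $v_k$-derivative of the last term of $G$ is at most $1/10$ in absolute value.

Let $q_b=s_b/r$ and $q_0=2$, and let $\mathbf v^b,\mathbf y^b$ be the variables of the links $(b,\cdot)$. With absolute constants $C_4,C_5$ chosen below, set
$$F=\sum_{b=1}^K\Big\{\psi(q_{b-1})\big(1-\psi(q_b)\big)\big[Q(q_b,\mathbf v^b,\mathbf y^b)+C_4Mr\big]-C_5M\chi(q_b)\Big\}.$$
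The sum in $G$ is the chain of Carmon et al. (2020) with different scalar functions. Inner chains placed between outer variables also appear in min-max lower bounds (Li et al. 2021).

**(a)** Call a function $U(s_{b-1},s_b,\mathbf v^b,\mathbf y^b)$ *controlled* if:

- $U=O(1)$ and $\|\nabla^2U\|=O(r^{-2})$;
- its $s$-derivatives are $O(r^{-1})$;
- each $v$- or $y$-derivative is $O(r^{-2})$.

Since $2r^2\le M\le4r^2$, such a function has $\|\nabla U\|=O(r^{-1})$. Hence the sum and product of two controlled functions are controlled, and so is a fixed smooth function of a controlled function.

The functions $\psi(q_{b-1})$, $\psi(q_b)$ and $\phi(q_b)$ are controlled. So is any average $\frac1M\sum_kU_k(v_{k-1},v_k,v_{k+1},y_k)$ in which the $U_k$ and their first two derivatives are $O(1)$, because its Hessian is banded with entries $O(1/M)$. Thus $\pi$ and $G/M$ are controlled.

The function $\frac1M\sum_k\partial_{v_k}G\,\sin(y_k-v_k/r)$ is one such average plus $\psi'(2\pi(\mathbf v))\phi(q)$ times another. Therefore $Q/(Mr)$ is controlled. Choose $C_4$ so that $|Q|\le C_4Mr$.

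The first term of each summand of $F$ is now nonnegative, and it is $Mr$ times a controlled function. Its Hessian and its $v$- and $y$-derivatives are $O(r)$. The second term is $O(1)$-smooth. Summands whose indices have the same parity share no variables, so $F$ is $O(r)$-smooth. Finally, $F(\mathbf 0)=O(Mr)$, $F\ge-2C_5KM$ and $K\ge r$.

**(b)** On $\mathcal D$, the argument of each sine is zero. Hence
$$Q=G,\qquad\partial_qQ=\partial_qG,\qquad\nabla_{\mathbf v}Q=\tfrac12\nabla_{\mathbf v}G,\qquad\nabla_{\mathbf y}Q=\tfrac r2\nabla_{\mathbf v}G .$$
The claim follows because each $\partial_{v_k}G$ is $O(1)$.

**(c)** Let $b\ge1$ be the first index with $q_b<2$, which exists because $q_K=0$. Then $\psi(q_{b-1})=1$. Write $G_b=G(q_b,\mathbf v^b)$. The factors $\psi(q_b)$ contribute
$$\psi'(q_b)\big[(1-\psi(q_{b+1}))(G_{b+1}+C_4Mr)-(G_b+C_4Mr)\big]$$
to $\partial_{q_b}F$, where the first term in the bracket is absent if $b=K$. Both $G_b+C_4Mr$ and $G_{b+1}+C_4Mr$ are nonnegative. So the contribution is at most $2\psi'(q_b)\sup|G|\le O(M)\chi'(q_b)$. For large enough $C_5$, it follows that
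$$\partial_{q_b}F\le-M\chi'(q_b)-c_0M(1-\psi(q_b))\,\psi(2\pi(\mathbf v^b))\,\phi'(q_b).$$
There are three cases.

1. If $|q_b|\ge1$, then $\chi'(q_b)=1$, so $|\partial_{s_b}F|\ge M/r\ge2r$.
2. If $|q_b|<1$ and all $|v^b_k|\ge2$, then $\pi(\mathbf v^b)=1$, so $|\partial_{s_b}F|\ge c_0M/(2r)\ge c_0r$.
3. Otherwise, $|q_b|<1$ and there is a first $k$ with $|v^b_k|<2$. Dropping the superscript, the $v_k$-derivative of the sum in $G$ is
$$-\psi(-v_{k-1})\phi'(-v_k)-\psi(v_{k-1})\phi'(v_k)-\psi'(-v_k)\phi(-v_{k+1})-\psi'(v_k)\phi(v_{k+1}),$$
without the last two terms if $k=M$. All terms are nonpositive. Since $|v_{k-1}|\ge2$, one of the first two is at most $-1/5$. Thus $\partial_{v_k}G\le-1/10$ and $|\partial_{y_{(b,k)}}F|\ge r/20$.

**(d)** Near the given point, $|q_{b'}|<1$ for all $b'\ge b$, and $|v^b_{k'}|<1$ for all $k'\ge k$. There $\psi(q_{b'})=0$ for $b'\ge b$, and $\pi(\mathbf v^b)\le(k-1)/M<1/2$. So $G_b$ reduces to its first $k$ chain terms, and the corresponding $Q$ involves only the links $(b,1),\dots,(b,k)$. Locally, $F$ depends on the variables after $e$ only through the terms $\chi(q_{b'})$. Since $\chi'(0)=0$, the claim follows. ∎

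### Proof of Lemma 5

Let $\mathcal A=\{\mathbf a\in[0,\delta]^D:\|\mathbf a\|\le1\}$, and define
$$\omega_+(\mathbf x)=\max_{\mathbf a\in\mathcal A}\big(\mathbf a^\top\mathbf x-\tfrac12\|\mathbf a\|^2\big),\qquad\omega(\mathbf x)=\omega_+(\mathbf x)-\omega_+(-\mathbf x).$$
The gradient of $\omega_+$ is the Euclidean projection onto $\mathcal A$. It has norm at most 1 and is 1-Lipschitz, which proves the first claims.

Suppose that $\mathbf x$ has at most $N$ nonzero entries. The projections of $\pm\mathbf x$ onto $[0,\delta]^D$ have norm at most $\delta\sqrt N=1$, so they are also the projections onto $\mathcal A$. Hence $\partial_i\omega(\mathbf x)=\min\{|x_i|,\delta\}$. This gives the support condition and $0\le\mathbf 1^\top\nabla\omega\le N\delta=1/\delta$. Moreover,
$$\omega(\mathbf x)=\sum_i\operatorname{sign}(x_i)\max_{0\le a\le\delta}\big(a|x_i|-a^2/2\big).$$
Each maximum lies in $[\delta|x_i|-\delta^2/2,\ \delta|x_i|]$. Therefore $|\omega(\mathbf x)-\delta\mathbf 1^\top\mathbf x|\le N\delta^2/2=1/2$. ∎
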